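# The exact regret of learning a high-dimensional pure quantum state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner receives $T$ copies of an unknown pure state in dimension $d$ and tests each one against a pure state of its choice. Its expected regret is the expected number of failed tests. Can the protocol with the least regret also be the most accurate one? We show that it cannot, by solving the problem exactly for large $d$. Uniformly in $T$, the minimax regret is $(1+o(1))\,d^2(4\log Y-2+2/Y)$, where $4(Y-1)-2\log Y=T/d^2$. For $T$ proportional to $d^2$ we also find, in closed form, the least regret compatible with each final infidelity. As $T/d^2$ grows, the infidelity of a regret-optimal protocol approaches four times the best possible.

## I. Introduction

Lumbreras, Terekhov and Tomamichel [1] proposed judging a tomography protocol by the measurements it makes as well as by the estimate it returns. In their model, the pure-state multi-armed quantum bandit (PSMAQB), each copy of an unknown state $\psi$ is tested against a probe state. The regret is the summed infidelity of the probes. The model belongs to the framework of [2].

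For qubits, they obtained regret $O(\log^2T)$ together with infidelity $\widetilde O(1/T)$. They also proved a regret lower bound $\Omega(d\log(T/d))$ in dimension $d$. Lumbreras and Tomamichel [3] later reached regret $O(d^3\log^2T)$ in every dimension. A solution of the dimension dependence, including a lower bound $\Omega(d^2/T)$ on the infidelity, is reported in [4]. We therefore claim no novelty for orders of growth.

At the level of these results, the two objectives do not appear to compete. Yet a probe placed on the current estimate mostly reveals how far that estimate is from $\psi$, and says little about the direction of the error. To learn the direction, the learner must displace the probe and accept more failures. This leads to our question:

*What is the exact exchange rate between the success of the present test and the quality of future estimates?*

Related classical problems include bandit phase retrieval [5], bandit PCA [6] and ridge bandits [7]. The closest in spirit is [7], which bounds learning trajectories from both sides by differential equations. These works determine rates rather than exact limits.

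**Challenges.** An exact answer has to cover the initial period, when the state is still largely unknown and local estimation theory does not apply. Counting Fisher information, as in [8], is also insufficient. Every rank-one test has the same total Fisher information, however well or badly the probe is placed. Finally, the limiting cost is not jointly convex in knowledge and exploration, so we need a lower bound for individual runs, not just for their average. We address two questions.

- **Question 1.** *What is the minimax regret, including its leading constant?*
- **Question 2.** *How accurate can a regret-optimal protocol be, and what does further accuracy cost?*

## II. Main results

Let $R^*(d,T)$ denote the minimax expected regret. For $\tau>0$, define $Y_*=Y_*(\tau)>1$ and $\rho(\tau)$ by

$$4(Y_*-1)-2\log Y_*=\tau,\qquad \rho(\tau)=4\log Y_*-2+\frac{2}{Y_*}. \tag{1}$$

Then $\rho(\tau)\sim\tau$ as $\tau\to0$, and $\rho(\tau)=4\log(\tau/4)-2+o(1)$ as $\tau\to\infty$.

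**Theorem 1.** *The minimax regret satisfies*

$$\lim_{d\to\infty}\ \sup_{T\ge1}\ \left|\frac{R^*(d,T)}{d^2\rho(T/d^2)}-1\right|=0 .$$

To answer Question 2, define for $1\le Y\le1+\tau$

$$\Phi(\tau,Y)=\begin{cases}4\log Y-6+\dfrac{\tau+6+2\log Y}{Y}&\text{if }3(Y-1)-2\log Y\le\tau,\\[3mm] 4\log A-5+\dfrac4A+\dfrac{Y(2A-1)}{A^2}&\text{otherwise},\end{cases}\tag{2}$$

where in the second case $A\in[1,Y)$ solves $2(A-1-\log A)=\tau+1-Y$. On $[Y_*,1+\tau]$ this function increases strictly from $\rho(\tau)$ to $\tau$.

**Theorem 2.** *Let $d\to\infty$ with $T/d^2\to\tau\in(0,\infty)$, and let $Y\in[Y_*,1+\tau]$.*

1. *There are policies that, for every state, have expected regret at most $d^2(\Phi(\tau,Y)+o(1))$ and final infidelity at most $1/Y+o(1)$ with high probability.*
2. *For a Haar-random state, any policies with this infidelity guarantee have expected regret at least $d^2(\Phi(\tau,Y)-o(1))$. The guarantee is impossible for $Y>1+\tau$.*
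3. *For a Haar-random state, any policies with expected regret $d^2(\rho(\tau)+o(1))$ have infidelity at least $1/Y_*-o(1)$ with high probability, whatever estimator is used.*

The table shows the limiting values.

| $T/d^2$ | least regret$/d^2$ | best infidelity at that regret | best infidelity at any regret |
|---|---|---|---|
| 1 | 0.826 | 0.700 | 0.500 |
| 10 | 4.23 | 0.237 | 0.0909 |
| 100 | 11.35 | 0.0362 | 0.00990 |
| 1000 | 20.15 | 0.00394 | 0.000999 |

The ratio of the last two columns tends to $4$. Attaining the last column exactly requires almost every test to fail. Intermediate accuracy is much cheaper. For a fixed statistical efficiency $\eta\in[1/3,1)$ and $\tau\to\infty$, equation (2) gives

$$\Phi(\tau,\eta\tau)=4\log\frac{(1-\eta)\tau}{2}+\frac4{1-\eta}-9+o(1).$$

The upper bound with constant $4$ does not require large $d$.

**Theorem 3.** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $d\ge2$ and $T\ge1$,*

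$$R^*(d,T)\le(4+\epsilon)(d-1)^2\log(1+T/d^2)+C_\epsilon d^2 .$$

Theorems 1 and 2 come from a single law. Call the inverse of an infidelity a *precision*, and measure time in units of $d^2$ rounds. If the best available estimate has precision $y$ and the probes have precision $w\in[1,y]$, then the fastest possible learning is

$$y'=\frac{y-w}{y-1}. \tag{3}$$

Our algorithm attains (3) with two ingredients.

1. **Estimation.** It correlates the outcomes with random displacements of the probe. This is a one-point gradient estimate in the sense of [9]. Tangent displacements were used for the PSMAQB in [1, 3].
2. **Exploration–exploitation.** It sets the size of the displacement by solving the control problem associated with (3). The regret-optimal solution first only explores, then does both, and finally only exploits.

For the lower bound, we compare $\psi$ with a random vector slightly *outside* the unit sphere. The comparison fixes all components of $\psi$ in a small subspace spanned by past probes, so information spent within that subspace is discounted. The resulting inequality is a high-probability relative of the van Trees inequality [10]. It fails so rarely that the subspace may be chosen after seeing $\psi$.

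### A. Outlook and open problems

Our constants are exact only as $d\to\infty$. For qubits, Theorem 3 and the lower bound of [1] place the coefficient of $\log T$ between $1$ and $4$. Its value remains open, as does the analogue of (3) for measurements with many outcomes.

Our results concern the regret as defined in [1, 3]. A test that fails with probability $\lambda$ causes expected post-measurement infidelity $2\lambda(1-\lambda)$. The upper bounds therefore also bound the disturbance. The lower bounds do not, because a probe almost orthogonal to $\psi$ fails without disturbing it much.

## III. The model

### A. Notation

States are unit vectors in $\mathbb C^d$, inner products are antilinear in the first argument, and logarithms are natural. We write $n=d-1$, and $P_U$ for the projector onto a subspace $U$. "With high probability" means with probability tending to one as $d\to\infty$.

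### B. Multi-armed quantum bandit for pure states

In round $t$, a policy chooses a unit vector $\varphi_t$ using earlier outcomes and private randomness. It measures a fresh copy of $\psi$ with $\{|\varphi_t\rangle\langle\varphi_t|,\,I-|\varphi_t\rangle\langle\varphi_t|\}$. The outcome is $r_t=0$, called a *failure*, with probability

$$\lambda_t=1-|\langle\varphi_t,\psi\rangle|^2,$$

and is $r_t=1$ otherwise. We put $w_t=1/\lambda_t$. After a known number $T$ of rounds the policy outputs $\hat\psi$. Define

$$\mathrm{Regret}(T)=\sum_{t\le T}\lambda_t,\qquad \mathrm{Err}=1-|\langle\hat\psi,\psi\rangle|^2,\qquad R^*(d,T)=\inf_{\text{policies}}\sup_\psi\mathbb E\,\mathrm{Regret}(T).$$

The expected regret equals the expected number of failures.

### C. Deterministic model

A *schedule* is a measurable function $g:[0,\tau]\to[0,1]$. Its precision, probe precision and cost are

$$y(\theta)=1+\int_0^\theta g,\qquad w=y-g(y-1),\qquad \mathrm{Cost}(g)=\int_0^\tau\frac{d\theta}{w(\theta)}. \tag{4}$$

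This is equation (3) with $g=y'$. The integrand $1/w$ is nonincreasing and 1-Lipschitz in $y\ge1$. Both the cost and $y(\tau)$ are Lipschitz in $g$ for the $L^1$ norm.

**Lemma 4.** *The least cost of a schedule with $y(\tau)=Y$ is $\Phi(\tau,Y)$. This function of $Y$ is continuous, strictly decreasing on $[1,Y_*]$ and strictly increasing on $[Y_*,1+\tau]$. Its minimum is $\rho(\tau)$.*

*Proof.* In the first case of (2), set $A=Y$. In both cases put $\mu=(2A-Y)/A^2$, so that $\mu A\le1$. Define $a(y)=1$ for $1\le y\le2-\mu$. For $2-\mu\le y\le Y$, let $a(y)$ be the unique solution in $[1,A]$ of $2a-\mu a^2=y$.

The tangent bound $1/w\ge2/a-w/a^2$ gives

$$\frac1w\ge\mu+gH(y),\qquad H(y)=\begin{cases}1-\mu&y\le2-\mu,\\ (y-1)/a(y)^2&y>2-\mu.\end{cases}\tag{5}$$

Indeed, in the first range $2-w-\mu=(1-\mu)-(y-1)(1-g)\ge(1-\mu)g$. In the second range $2/a-w/a^2-\mu=(y-w)/a^2$. Hence every schedule ending at $Y$ costs at least $\mu\tau+\int_1^YH$.

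Equality holds in (5) if we keep $w=a(y)$ until $y=Y$. The first range then takes time $1-\mu$. In the second range $d\theta=2(2-\mu a-1/a)\,da$. The total duration and cost are

$$Y-1+2(A-1-\log A)\qquad\text{and}\qquad 4\log A-1+\frac2A-\mu(2A-1).$$

In the second case of (2), the duration is $\tau$. In the first case we fill the remaining time with $g=0$, where $1/w=1/Y=\mu$ and (5) is again an equality. Substitution gives (2).

The two expressions in (2) agree at their common boundary. Their derivatives in $Y$ are

$$\frac{4(Y-1)-2\log Y-\tau}{Y^2}\qquad\text{and}\qquad\frac{Y-1}{A^2}.$$

Since $Y_*$ belongs to the first case, the remaining claims follow. ∎

## IV. Algorithm for horizons of order $d^2$

### A. An estimator from displaced probes

Let $c$ be a current estimate with fidelity $F$. Choose the phase of $\psi$ so that $\psi=\sqrt F\,c+\psi_\perp$ with $\psi_\perp\perp c$. Given $s\in(0,1)$ and $b\in[0,1]$, draw a uniform unit vector $u\perp c$. Test the probe $\varphi$ below, and form $v$ from the outcome $r$:

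$$\varphi=\sqrt{1-s}\,c+\sqrt s\,u,\qquad v=\frac{n(r-b)}{\sqrt{s(1-s)}}\,u. \tag{6}$$

Given $u$, the test succeeds with probability $|\sqrt{(1-s)F}+\sqrt s\langle u,\psi_\perp\rangle|^2$. Phase invariance of $u$ and the identity $\mathbb E\,u\langle u,\psi_\perp\rangle=\psi_\perp/n$ give

$$\mathbb Er=(1-s)F+\frac{s(1-F)}n,\qquad \mathbb Ev=\sqrt F\,\psi_\perp,\qquad \mathbb E\|v\|^2=\frac{n^2\,\mathbb E(r-b)^2}{s(1-s)}. \tag{7}$$

A *batch* repeats (6) independently $m$ times and returns the average $\bar v$.

**Lemma 5.** *Fix $y>1$, $g\in(0,1)$ and $\Delta>0$, and put*

$$\lambda=\frac1{y-g(y-1)},\qquad s=g\lambda,\qquad b=1-\lambda,\qquad \kappa=\frac{g\Delta}{(1-1/y)(y+g\Delta)}.$$

*Suppose the precision of $c$ tends to $y$ in probability. Then a batch of $m=\lfloor\Delta d^2\rfloor$ rounds has expected regret $d^2(\Delta\lambda+o(1))$. The normalization of $c+\kappa\bar v$ has precision tending to $y+g\Delta$ in probability.*

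*Proof.* Condition on $c$, and let $\xi=\bar v-\mathbb Ev$. We have $\|v\|^2=O(n^2)$, and $\mathbb E|\langle e,v\rangle|^2=O(n)$ for every unit vector $e$. Thus $\mathbb E|\langle\psi_\perp,\xi\rangle|^2=O(1/n)$.

Expand $\|\xi\|^2$ as a double sum over rounds. The diagonal part has variance $O(n^4/m^3)$. The off-diagonal part has mean zero and variance $O(n^3/m^2)$. Both variances vanish uniformly in $c$.

Now write $F=1-1/y$ for the limiting fidelity. Our choices give $(1-s)F=b$, so (7) yields

$$\mathbb Er\to1-\lambda,\qquad \|\xi\|^2\to\frac{\lambda(1-\lambda)}{s(1-s)\Delta}=\frac F{g\Delta}.$$

It follows that

$$|\langle\psi,c+\kappa\bar v\rangle|^2\to F(1+\kappa/y)^2,\qquad \|c+\kappa\bar v\|^2\to1+\kappa^2F\Big(\frac1y+\frac1{g\Delta}\Big)=1+\frac\kappa y .$$

The new fidelity tends to $F(1+\kappa/y)=1-1/(y+g\Delta)$. ∎

### B. Algorithm

**Algorithm 1.** The inputs are a small $\sigma>0$ and a schedule on $[0,\tau-2\sigma]$. The schedule takes constant values $g_j\in(0,1)$ on consecutive intervals of length $\Delta$. Set $F_0=\sigma^3/100$.

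1. Draw $c$ uniformly. Run a batch with $s=1/2$, $b=0$ and $m=\lceil\sigma d^2\rceil$. Let $c_1=\bar v/\|\bar v\|$, or $c_1=c$ if $\bar v=0$.
2. Test $c_1$ on $d$ copies, and let $\hat F$ be the success frequency. Set $q=\min\{1,F_0/\hat F\}$ and $c=\sqrt q\,c_1+\sqrt{1-q}\,u$, with $u\perp c_1$ a uniform unit vector. Set $y=1/(1-F_0)$.
3. For each $j$, update $c$ as in Lemma 5 with parameters $(y,g_j,\Delta)$. Then increase $y$ by $g_j\Delta$.
4. Probe $c$ in all remaining rounds, and output it.

Step 2 deliberately lowers the initial fidelity to a known value.

### C. Regret analysis

**Proposition 6.** *Let $T/d^2\to\tau\in(0,\infty)$ and let $g$ be a schedule. There are policies that, uniformly in $\psi$, have expected regret at most $d^2(\mathrm{Cost}(g)+o(1))$ and satisfy $\mathrm{Err}\le1/y(\tau)+o(1)$ with high probability.*

*Proof.* Algorithm 1 is unitarily covariant, so its performance does not depend on $\psi$.

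In Step 1, the event $\sigma/d\le F\le1/2$ has probability at least $1-\sigma-o(1)$. Condition on such a $c$, and put $\xi=\bar v-\sqrt F\psi_\perp$. By (7),

$$\mathbb E\|\xi\|^2\le\frac{2n^2(F+1/n)}m\le\frac{6F}{\sigma^2}.$$

Markov's inequality then gives $\|\bar v\|^2\le14F/\sigma^3$ with probability at least $1-\sigma$.

The success probability given $u$ is at most $F+|\langle u,\psi_\perp\rangle|^2$. Therefore

$$\mathbb E|\langle\psi_\perp,\xi\rangle|^2\le\frac{4n^2}m\Big(\frac Fn+\frac2{n^2}\Big)=o(F),$$

and $|\langle\psi,\bar v\rangle|\ge\sqrt F(1/2-o(1))$ with high probability. Altogether, $c_1$ has fidelity at least $\sigma^3/60$ with probability at least $1-2\sigma-o(1)$.

On this event, the fidelity after Step 2 tends to $F_0$ in probability, so Lemma 5 applies successively to all batches. Their total expected regret, divided by $d^2$, tends to a Riemann sum for (4) with $y$ shifted upward by $F_0/(1-F_0)$. The other steps and the exceptional event contribute $O(\sigma)d^2$.

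Finally, approximate $g$ in $L^1$ by admissible step schedules. Let $\sigma$, $\Delta$ and the approximation error tend to zero sufficiently slowly with $d$. ∎

Together with Lemma 4, this proves part 1 of Theorem 2.

## V. Algorithm for long horizons

When $T$ is much larger than $d^2$, even a rare loss of the state is expensive. We therefore certify a rough estimate and keep all later estimates near it.

*Proof of Theorem 3.* Fix $\delta\in(0,1/2)$.

**Certification.** For every $\delta'>0$, some procedure using $C_{\delta'}d^2$ tests has expected infidelity at most $\delta'$ for all states. For large $d$ this follows from Proposition 6 with $g\equiv1$. For the finitely many other dimensions, use linear inversion on a fixed informationally complete set of probes and take a top eigenvector.

Run this procedure and test its output on $m=\lceil162\,\delta^{-2}\log(2T)\rceil$ copies. Accept the output if the failure frequency is at most $\delta/18$, and otherwise start again.

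By Markov's inequality, a trial is rejected with probability at most $18\delta'/\delta$. Choose $\delta'$, depending only on $\delta$, so that this is at most $1/2$ and $2\delta'm\le\delta\log(2T)$. There are at most two trials in expectation, and their expected regret is at most $2C_{\delta'}d^2+\delta\log(2T)$.

By Hoeffding's inequality, a candidate with infidelity above $\delta/9$ is accepted with probability at most $1/T$. False acceptance thus adds at most $2$ to the expected regret. We may now assume that the accepted state $c_0$ has infidelity at most $\delta/9$.

**Updates.** Set

$$K=\frac{2n^2}{(1-\delta)^3},\qquad s_t=\frac Kt,\qquad \kappa_t=\frac1{(1-\delta)(t+1)},$$

and start a clock at $t_1=\lceil K/\delta\rceil$ with $c=c_0$. At clock time $t$, use (6) with $s=s_t$ and $b=1$, and replace $c$ by the normalization of $c+\kappa_tv$. If its trace distance from $c_0$ exceeds $2\sqrt\delta/3$, reset it to $c_0$.

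For pure states, trace distance is the square root of infidelity. By the triangle inequality, a reset cannot increase the infidelity $e_t$ of $c$, and $e_t\le\delta$ always holds.

Since $v\perp c$, we have $\|c+\kappa_tv\|\ge1$. Hence $e_{t+1}\le\|(I-|\psi\rangle\langle\psi|)(c+\kappa_tv)\|^2$. The failure probability given $c$ is at most $e_t+s_t$, so (7) gives

$$\mathbb E[e_{t+1}\mid c]\le e_t-2\kappa_te_t(1-e_t)+\frac{\kappa_t^2n^2(e_t+s_t)}{s_t(1-s_t)} .$$

We claim that $\mathbb Ee_t\le s_t$. This holds at $t_1$. If it holds at $t$, then

$$\mathbb Ee_{t+1}\le\frac Kt\cdot\frac{t-1}{t+1}+\frac K{(t+1)^2}\le\frac K{t+1}.$$

The expected regret at clock time $t$ is therefore at most $2K/t$. Since $t_1\ge d^2$, the updates cost at most $1+2K\log(1+T/d^2)$ in total. Use $\log(2T)\le\log(1+T/d^2)+\log(2d^2)$ and take $\delta$ small. ∎

## VI. Regret lower bound

Throughout this section $\psi$ is uniform on the unit sphere. All estimates are uniform over policies, so we may condition on the private randomness and take the policy to be deterministic. In Lemmas 7 and 8 and Proposition 10, they are also uniform in $T$.

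For a subspace $U$, define

$$y(U)=\|P_{U^\perp}\psi\|^{-2},\qquad Q_U=P_{(U+\mathbb C\psi)^\perp}.$$

Thus $y(U)$ is the greatest precision of a state in $U$, and $w_t\|Q_U\varphi_t\|^2\le1$. Put

$$\Lambda=1+T/d^2,\qquad \delta=d^{-1/4}/\Lambda .$$

Call round $t$ *close* if $\delta w_t>1$. Let $\mathcal F_t$ be the set of failed rounds up to $t$. Call a run *regular at $t$* if $\mathcal F_t$ contains no close round and $\sum_{s\in\mathcal F_t}w_s\le2\Lambda d^2$.

### A. Precision bound for a subspace

**Lemma 7.** *Fix $k$. Let $\nu\le T$ be a stopping time of the outcomes. Let $U$ be a subspace of dimension at most $k$ determined by the outcomes up to $\nu$. Outside an event of probability $e^{-\sqrt d}$, every run that is regular at $\nu$ satisfies*

$$y(U)\le1+\frac1{d^2}\sum_{t\in\mathcal F_\nu}w_t^2\|Q_U\varphi_t\|^2+\frac C{d^2}\,\#\{t\le\nu:t\text{ is close}\}+o(\Lambda), \tag{8}$$

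*where $C$ is an absolute constant. In particular, $y(U)=O(\Lambda)$.*

*Proof.* **Change of measure.** Extend the model to arbitrary vectors $\chi\in\mathbb C^d$ by using the success probability $\min\{1,|\langle\varphi,\chi\rangle|^2\}$. Let $f_h(\chi)$ be the probability of the stopped record $h$. Then $\sum_hf_h(\chi)=1$.

Write $m=d-\dim U$. Given $\psi$ and $h$, draw $\zeta$ uniformly from the sphere of radius $\sqrt\delta$ in the range of $Q_U$. We claim that

$$\mathbb E\left[\frac{f_h(\psi+\zeta)}{f_h(\psi)}\cdot\frac{(1+\delta y(U))^{m-1}}{(1+\delta)^{d-1}}\right]\le1. \tag{9}$$

Write the expectation as a sum over $h$ and an integral over uniform $\psi$, which cancels the denominator $f_h(\psi)$. For fixed $h$, the subspace $U$ is fixed.

If $\chi$ is uniform on the sphere of radius $\sqrt a$, its $U$-component has density proportional to

$$a^{1-d}(a-\|P_U\chi\|^2)_+^{m-1},$$

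with a constant independent of $a$. Given that component, the remainder of $\chi$ is uniform on a sphere in $U^\perp$.

The vector $\psi+\zeta$ has squared norm $1+\delta$ and the same $U$-component as $\psi$. By unitary invariance its remainder is also uniform. The second factor in (9) is exactly the ratio of the above densities for $a=1+\delta$ and $a=1$. Thus the term indexed by $h$ is at most the average of $f_h$ over the sphere of radius $\sqrt{1+\delta}$. Summing over $h$ proves (9).

By Markov's inequality, outside an event of probability $e^{-\sqrt d}$,

$$(m-1)\log(1+\delta y(U))\le d\delta+\sqrt d-\log\mathbb E_\zeta\frac{f_h(\psi+\zeta)}{f_h(\psi)}. \tag{10}$$

**Restricting the perturbation.** Fix a regular run. Put $a_t=\langle\varphi_t,\psi\rangle$ and $z_t=\langle\varphi_t,\zeta\rangle$. The variable $|z_t|^2$ is $\delta\|Q_U\varphi_t\|^2$ times a $\mathrm{Beta}(1,m-2)$ variable. In particular,

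$$\mathbb E_\zeta|z_t|^2=\frac{\delta\|Q_U\varphi_t\|^2}{m-1}\le\frac{\delta}{(m-1)w_t},\qquad \mathbb E_\zeta|z_t|^4\le\frac{2\delta^2}{(m-1)^2w_t^2}. \tag{11}$$

Let $\mathcal G$ be the event that $w_t|z_t|\le d^{-1/4}$ for all $t\in\mathcal F_\nu$. We use the beta tail bound and the inequality $e^{-\alpha/x}\le xe^{-\alpha}$, valid for $\alpha\ge1$ and $0<x\le1$. For large $d$, regularity gives

$$\Pr_\zeta(\mathcal G^c)\le\sum_{t\in\mathcal F_\nu}\exp\Big(-\frac{\sqrt d}{2\delta w_t}\Big)\le e^{-\sqrt d/2}\sum_{t\in\mathcal F_\nu}\delta w_t\le2d^2e^{-\sqrt d/2}.$$

By Jensen's inequality, the logarithm of the expectation in (10) is at least $\log\Pr_\zeta(\mathcal G)$ plus the mean log-likelihood ratio conditional on $\mathcal G$. This event is invariant under a change of phase of $\zeta$. We may therefore first average each round over that phase.

**Failed rounds.** A failure contributes $\log(1-X)$, where

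$$X=w_t\big(2\,\mathrm{Re}(\bar a_tz_t)+|z_t|^2\big),\qquad |X|\le3d^{-1/4}\ \text{ on }\mathcal G .$$

Since $\log(1-X)\ge-X-(1+o(1))X^2/2$, its phase average is at least

$$-(1+o(1))\big(w_t+|a_t|^2w_t^2\big)|z_t|^2=-(1+o(1))\,w_t^2|z_t|^2 .$$

**Successful rounds.** A success contributes at least

$$\log|1+z_t/a_t|^2-(|a_t+z_t|^2-1)_+ .$$

The first term has nonnegative phase average, by Jensen's formula. The subtracted term is at most

$$(3|z_t|-\lambda_t)_+\le\min\{9w_t|z_t|^2,\ 81w_t^3|z_t|^4\}.$$

By (11), its mean is $O(\delta/d)$ in a close round and $O(\delta/d^2)$ in any other round.

**Conclusion.** Conditioning on $\mathcal G$ increases the mean of a nonnegative variable by a factor at most $1+o(1)$. Insert these estimates in (10), divide by $(m-1)\delta$, and note that $\sqrt d/(d\delta)=o(\Lambda)$. This bounds $\delta^{-1}\log(1+\delta y(U))$ by the right side of (8), which is $O(\Lambda)$ by regularity. Since $\delta\Lambda\to0$, we may replace the left side by $y(U)$ at a further cost $o(\Lambda)$. ∎

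The same lemma shows that its regularity hypothesis almost always holds.

**Lemma 8.** *With high probability, the run is regular at $T$, at most $T/d$ rounds are close, and*

$$\max_{t\le T}\Big|\sum_{s\in\mathcal F_t}w_s-t\Big|=o(\Lambda d^2). \tag{12}$$

*Proof.* Conditionally on $\psi$, the process

$$M_t=\sum_{s\le t}\big((1-r_s)w_s-1\big)\mathbf 1\{s\text{ is not close}\}$$

is a martingale. Its increments are bounded by $1/\delta$, and its predictable variance is at most $T/\delta$.

For increment bound $a$ and variance bound $V$, Freedman's inequality [11] states that

$$\Pr\big(\max_t|M_t|\ge x\big)\le2\exp\Big(-\frac{x^2}{2V+2ax/3}\Big).$$

Hence $\max_t|M_t|\le\Lambda d^{3/2}$ except with probability $2e^{-d^{3/4}/3}$. When this bound holds, the run is regular at all times before the first close failure.

Apply Lemma 7 with $\nu=t-1$ and $U=\mathbb C\varphi_t$. Its conclusion $w_t=O(\Lambda)$ excludes that $t$ is close. For large $d$, therefore,

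$$\Pr(t\text{ is close and no earlier close round failed})\le2e^{-\sqrt d}.$$

A close round fails with probability less than $\delta$. So the probability of any close failure is at most $2T\delta e^{-\sqrt d}\le2d^2e^{-\sqrt d}$. It follows that each round is close with probability at most $(2+2d^2)e^{-\sqrt d}$. Markov's inequality bounds the number of close rounds, and the bound on $M$ then gives (12). ∎

### B. Bandit policy as a schedule

The next lemma is the source of the right side of (3). It applies whenever a probe adds little to the precision of a subspace.

**Lemma 9.** *Let $\varphi$ have precision $w$. Put $V=U+\mathbb C\varphi$, and suppose that $y=y(V)\in(1,\infty)$. If $y(V)\le y(U)/(1-\epsilon^2)$ with $\epsilon\in(0,1)$, then*

$$w\|Q_U\varphi\|^2\le1-\frac{w-1}{y-1}+2\epsilon\sqrt{\frac y{y-1}} .$$

*Proof.* We have $w\le y$, so the claim is immediate if $\varphi\in U$. Otherwise let $e\in V$ be a unit vector orthogonal to $U$, and set $\beta=y(U)|\langle e,\psi\rangle|^2$. Then $y=y(U)/(1-\beta)$, so $\beta\le\epsilon^2$. Also

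$$\|Q_U\varphi\|=\sqrt{1-\beta}\,|\langle e,\varphi\rangle| .$$

Put $F=1-1/y$ and $p=1-1/w$. The unit vector $v=P_V\psi/\sqrt F$ satisfies $|\langle v,\varphi\rangle|^2=p/F$. Decomposing $\varphi$ along $v$ gives

$$|\langle e,\varphi\rangle|\le\sqrt{1-p/F}+|\langle e,v\rangle|=\sqrt{1-p/F}+\sqrt{\frac{\beta}{y(U)F}} .$$

Since $w(1-p/F)=(y-w)/(y-1)$ and $w\le y$, it follows that

$$\sqrt w\,\|Q_U\varphi\|\le\sqrt{\frac{y-w}{y-1}}+\frac{\epsilon}{\sqrt F}.$$

The left side and the first term on the right both lie in $[0,1]$. The square of the former therefore exceeds the square of the latter by at most $2\epsilon/\sqrt F$. ∎

From now on we number the failures $i=1,\dots,N$, and write $\varphi_i,w_i$ for their probes and precisions.

**Proposition 10.** *Fix $\epsilon\in(0,1)$ and $B\ge1$, and let $0\le t_0\le T$. Call a failure* marked *if it occurs after round $t_0$ and $w_i\ge\Lambda/B$. With high probability, either more than $d^3$ failures occur after $t_0$, or there are numbers $g_1,\dots,g_N\in[0,1]$ with the following properties. Writing*

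$$G_i=1+\epsilon\Lambda+\frac1{d^2}\sum_{j<i}g_jw_j,$$

*we have $1/\mathrm{Err}\le G_{N+1}$. Moreover, for each marked $i$ there is $y_i>1$ such that*

$$w_i\le y_i\le G_i,\qquad g_i\le1-\frac{w_i-1}{y_i-1}+2\epsilon\sqrt{\frac{y_i}{y_i-1}} . \tag{13}$$

*Proof.* Choose a constant $k$ with $(1-\epsilon^2)^{-(k-1)}>4B$. We apply Lemma 7 to a family of stopping times and subspaces.

The stopping time is $T$, or the time of one of the first $d^3$ failures after $t_0$, capped at $T$. The subspace is spanned by at most $k$ vectors. These are chosen by index among the probes of those failures that have already occurred and, at time $T$, the estimate $\hat\psi$.

There are only $d^{O(k)}$ choices. By a union bound and Lemma 8, with high probability all of them satisfy

$$y(U)\le1+\epsilon\Lambda+\frac1{d^2}\sum_{\text{failures }j\text{ up to }\nu}w_j^2\|Q_U\varphi_j\|^2\le4\Lambda . \tag{14}$$

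We may now choose among these subspaces using knowledge of $\psi$.

Assume that at most $d^3$ failures occur after $t_0$. Start with $U_0=\{0\}$, and put $V_i=U_{i-1}+\mathbb C\varphi_i$. If $i$ is marked and $y(V_i)>y(U_{i-1})/(1-\epsilon^2)$, set $U_i=V_i$. Otherwise set $U_i=U_{i-1}$.

After the first enlargement the precision is at least $\Lambda/B$. A $k$-th enlargement would raise it above $4\Lambda$, contradicting (14). Thus $\dim U_i<k$ throughout.

Define $g_i=w_i\|Q_{U_i}\varphi_i\|^2$ and $y_i=y(V_i)$, which exceeds $1$ almost surely. For marked $i$, apply (14) to $V_i$ at the time of failure $i$. The $i$-th summand vanishes. Each earlier summand is at most $g_jw_j$, because $V_i\supseteq U_j$. Hence $y_i\le G_i$. The same argument for $U_N+\mathbb C\hat\psi$ bounds $1/\mathrm{Err}$.

Finally, if a marked failure $i$ enlarges the subspace, then $g_i=0$. If it does not, Lemma 9 applies. In both cases (13) holds. ∎

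### C. Proof of the main theorems

**Horizons of order $d^2$.** Suppose $T/d^2\to\tau\in(0,\infty)$, and fix $\sigma\in(0,1/2)$. Apply Proposition 10 with $t_0=0$, $B=\tau+2$ and $\epsilon=\sigma^2$. For large $d$, every failure is marked and $N\le d^3$. Work on the event where the conclusions of the proposition and (12) hold. Implied constants below may depend on $\tau$.

For every $z\ge y_i+\sigma$,

$$g_i\le1-\frac{w_i-1}{z-1}+2\sigma . \tag{15}$$

If $1-1/y_i\ge\sigma^2$, this follows from (13). Otherwise $w_i-1\le y_i-1\le2\sigma^2$, and the right side of (15) is at least $1$.

Define recursively

$$z_0=1+\sigma+\epsilon\Lambda+\frac{2\sigma}{d^2}\sum_{j\le N}w_j,\qquad \gamma_i=1-\frac{w_i-1}{z_{i-1}-1},\qquad z_i=z_{i-1}+\frac{\gamma_iw_i}{d^2}.$$

By (12), $z_0=1+O(\sigma)$. If $g_j\le\gamma_j+2\sigma$ for all $j<i$, then $z_{i-1}\ge G_i+\sigma$. By (13) and (15), this implies $\gamma_i\in[0,1]$ and $g_i\le\gamma_i+2\sigma$. Induction proves these statements for all $i$, and also gives $1/\mathrm{Err}\le z_N$.

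Consider the schedule that takes the value $\gamma_i$ on consecutive intervals of length $w_i/d^2$. Its total length is $\tau+o(1)$ by (12). On the $i$-th interval its precision is at least $z_{i-1}-O(\sigma)$. Since

$$z_{i-1}-\gamma_i(z_{i-1}-1)=w_i,$$

the cost integrand there is at most $1/w_i+O(\sigma)$. The total cost is thus at most $N/d^2+O(\sigma)$.

Truncate or extend the schedule to length $\tau$, and apply Lemma 4. With high probability there is a random $Y'\in[1,1+\tau]$ such that

$$\frac N{d^2}\ge\Phi(\tau,Y')-O(\sigma),\qquad \frac1{\mathrm{Err}}\le Y'+O(\sigma). \tag{16}$$

Recall that $\mathbb EN=\mathbb E\,\mathrm{Regret}(T)$, and that $\sigma$ is arbitrary. Continuity and monotonicity of $\Phi$ now prove part 2 of Theorem 2.

Equation (16) also gives $N/d^2\ge\rho(\tau)-o(1)$ with high probability. If $\mathbb EN/d^2\to\rho(\tau)$, it follows that $N/d^2\to\rho(\tau)$ in probability. Since $Y_*$ is the unique minimizer of $\Phi(\tau,\cdot)$, part 3 follows from (16). This completes the proof of Theorem 2, and shows that $R^*(d,T)/d^2\to\rho(\tau)$.

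**Short horizons.** Suppose $T/d^2\to0$. Regard the probe of round $t$ as an estimate made from $t-1$ copies. Proposition 10, with $\epsilon$ arbitrarily small, and (12) show that its precision tends to $1$ in probability, uniformly in $t\le T$. Hence $R^*(d,T)\sim T\sim d^2\rho(T/d^2)$.

**Long horizons.** Fix $L\ge2$, and put $B=e^L$ and $\epsilon=1/B$. Suppose $T\ge B^2d^2$. Let $N'$ be the number of failures after $t_0=\lfloor T/B\rfloor$. We show that, with high probability,

$$N'\ge(4-\eta_L)Ld^2,\qquad\text{where }0<\eta_L\to0\text{ as }L\to\infty . \tag{17}$$

We may assume $N'\le4Ld^2$, so Proposition 10 applies for large $d$. By (12), the unmarked failures contribute at most $(2+4L)\Lambda/B$ to $d^{-2}\sum_iw_i$. Consequently

$$G_i\le\hat G_i:=\frac{(4+4L)\Lambda}B+\frac1{d^2}\sum_{\text{marked }j<i}g_jw_j .$$

For a marked failure, $y_i\ge w_i\ge B$. Inequality (13) then gives

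$$g_iw_i\le w_i\Big(1+3\epsilon-(1-\epsilon)\frac{w_i}{\hat G_i}\Big)\le\frac\alpha4\,\hat G_i,\qquad \alpha=\frac{(1+3\epsilon)^2}{1-\epsilon}.$$

Each failure thus multiplies $\hat G$ by at most $1+\alpha/(4d^2)$. All $\hat G_i$, and all marked $w_i$, are therefore bounded by

$$\bar G=\frac{(4+4L)\Lambda}B\exp\Big(\frac{\alpha N'}{4d^2}\Big).$$

By (12) again, $\Lambda/2\le d^{-2}\sum_iw_i\le(1+4L)\bar G$. Taking logarithms yields

$$\frac{\alpha N'}{4d^2}\ge L-\log\big(2(1+4L)(4+4L)\big),$$

which proves (17).

Now let $T/d^2\to\infty$. Apply (17) at the successive horizons $T_0=T$ and $T_{j+1}=\lfloor T_j/B\rfloor$, for as long as $T_j\ge B^2d^2$. This gives at least $L^{-1}\log(T/d^2)-3$ disjoint windows. Since (17) is uniform in the horizon, summing expectations gives

$$R^*(d,T)\ge(4-\eta_L-o(1))\,d^2\big(\log(T/d^2)-3L\big).$$

As $L$ is arbitrary, this bound and Theorem 3 imply $R^*(d,T)\sim4d^2\log(T/d^2)\sim d^2\rho(T/d^2)$.

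Every sequence of pairs $(d,T)$ with $d\to\infty$ has a subsequence in one of these three regimes. This proves the uniform limit in Theorem 1. ∎
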